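# Complete Proof Systems for Pointwise MITL with Past and for MTL with Non-Punctual Past

Claude

*Autonomous unpublished manuscript*

## Abstract

Metric Temporal Logic (MTL) and its non-punctual fragment MITL are commonly model checked in the pointwise semantics, over timed words. The known complete axiomatization of MITL concerns the continuous semantics, and rests on rewriting laws that fail pointwise.

We add five metric axiom schemata to those of LTL with past, along with three mirror images and, for infinite words, an axiom of time divergence. With integer endpoints, this system is complete for pointwise MITL with past over infinite non-Zeno words. Our main result is that, with rational endpoints, it is complete for MTL with arbitrary future intervals and non-punctual past intervals, both over finite words and over infinite non-Zeno words. In particular, every valid future MTL formula has a derivation, although validity over infinite words is undecidable.

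Such a derivation may use past operators and rational endpoints, and some extension of the language is unavoidable. With future operators and integer endpoints alone, no set of valid schemata with a bounded number of intervals each is complete, under modus ponens and necessitation, for either MITL or MTL.

## 1 Introduction

Linear Temporal Logic (LTL) has two classical foundations: a translation to automata, and a finite set of axioms from which all its laws follow [8, 13, 19]. MTL [12] extends LTL by attaching timing intervals to the modalities, and MITL [3] excludes punctual intervals such as $[1,1]$. Their automata theory is well developed, but less is known about their axioms. Complete real-time systems exist for discrete time [9], for time measured in abstract ordered groups [15], and for MITL over continuous signals. The last result, by Schobbens, Raskin and Henzinger [18], is the closest to ours.

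Timed automata tools use the pointwise semantics, where formulae are evaluated only at events. We know of no complete axiomatization of MITL or MTL in this semantics. The system of [18] rewrites two-sided intervals into simpler operators. As Akshay, Gastin, Govind and Srivathsan [1] point out, rewriting of this kind is unsound over timed words, since there may be no event at the intermediate time. They use instead an automaton whose future clocks predict a bounded number of special witnesses. This settles how to check a formula, and leaves open what the pointwise laws are.

An example shows the difficulty. With strict future operators, consider

$$\pi_N:\qquad \mathsf G\neg\mathsf X_{[0,1]}\top\ \wedge\bigwedge_{m=0}^{N}\mathsf F_{(m,m+1)}\top\ \to\ \mathsf X\,\mathsf F_{(N,N+1)}\top .$$

The premise places events $z_0,\dots,z_N$ in consecutive unit windows, more than one unit apart, and $z_0$ must be the next event. The distance from $z_0$ to $z_N$ therefore lies in $(N,N+1)$, so $\pi_N$ is valid. This argument recognizes an event seen from $z_0$ as the same event seen from the present. Future formulae cannot always do so, because two events may have identical futures. With past operators, "the first event satisfying $\psi$" is a formula that holds at most once, and it can serve as a name.

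Let PMTL denote MTL with rational endpoints in which only the past intervals must be non-punctual. In summary:

- We give a finite list of schemata that is complete for MITL with past and integer endpoints over infinite non-Zeno words (Theorem 9).
- The same schemata are complete for PMTL, over infinite non-Zeno words and, with the untimed axioms for finite words and without time divergence, over finite words (Theorem 14). PMTL contains all of future MTL, which is undecidable over infinite words [16].
- With future operators and integer endpoints alone, valid schemata with at most $k$ intervals do not derive $\pi_{k+1}$ by modus ponens and necessitation (Theorem 15).

We remark that the second result cannot extend to punctual past intervals. With them, satisfiability over finite words is undecidable [4, 14]. It is recursively enumerable, as rational timestamps suffice, so validity is not. Marking a finite prefix carries this over to infinite words.

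Several ingredients come from earlier work. Models built from names are standard in hybrid logic [5], and passing from definably well-ordered models to standard ones follows Doets [7] and Venema [19]. Our MITL proof uses boundedly many witnesses, as in [1, 3], but needs them to be definable in the logic. For PMTL we use the ordering of configurations of Ouaknine and Worrell [17], the elimination of non-punctual past by fresh propositions [14], and the use of rational constants to express patterns [11]. Lemma 13 is a timed analogue of a compactness phenomenon found by Demri and Lazić [6] for freeze LTL.

**Organization of the paper.** Section 2 presents the logics and the axioms. Section 3 gives every consistent formula a nonstandard model. Sections 4 and 5 turn this model into a timed word, for MITL and PMTL respectively. Section 6 proves the negative result.

## 2 Preliminaries

**Timed words and formulae.** A *timed word* is a nonempty sequence $(a_0,\tau_0)(a_1,\tau_1)\cdots$ of sets of propositions with non-decreasing real timestamps. Infinite timed words are always non-Zeno, that is, their timestamps are unbounded. Formulae are given by

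$$\varphi::=p\mid\neg\varphi\mid\varphi\wedge\varphi\mid\varphi\,\mathsf U_I\,\varphi\mid\varphi\,\mathsf S_I\,\varphi,$$

where $I\subseteq[0,\infty)$ is a nonempty interval with endpoints in $\mathbb Q\cup\{\infty\}$. Position $i$ satisfies $\varphi\,\mathsf U_I\,\psi$ if some $j>i$ with $\tau_j-\tau_i\in I$ satisfies $\psi$, and $\varphi$ holds strictly between $i$ and $j$. The operator $\mathsf S_I$ is the mirror image. A formula is *valid* if it holds at all positions of all words under consideration, and *satisfiable* if its negation is not valid.

We write $\mathsf F_I\varphi=\top\,\mathsf U_I\,\varphi$, $\mathsf P_I\varphi=\top\,\mathsf S_I\,\varphi$, $\mathsf X_I\varphi=\bot\,\mathsf U_I\,\varphi$, $\mathsf G_I=\neg\mathsf F_I\neg$, $\mathsf H=\neg\mathsf P\neg$ and $\Box\varphi=\varphi\wedge\mathsf G\varphi$. The subscript $[0,\infty)$ is omitted, and such operators are *untimed*. An operator with an empty interval stands for $\bot$. The non-strict until of [1] is a Boolean combination of its arguments and the strict one.

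An interval is *punctual* if it is $[c,c]$ with $c>0$. We use two languages.

- **MITL:** endpoints are integers or $\infty$, and no interval is punctual.
- **PMTL:** no interval on $\mathsf S$ is punctual.

A *future* formula contains no $\mathsf S$. We let $I^-$ and $I^+$ be the sets of non-negative reals below and above all of $I$, and put ${\downarrow}I=I^-\cup I$ and ${\uparrow}I=I\cup I^+$. None of these four sets is punctual.

**The proof system.** Fix one of the two languages, and fix either infinite or finite words. The axioms are the formulae of the language that have one of the following forms.

- **(L)** A substitution instance of a valid untimed formula.
- **(M1)** $\mathsf G(\varphi\to\varphi')\wedge\mathsf G(\psi\to\psi')\wedge(\varphi\,\mathsf U_I\,\psi)\to\varphi'\,\mathsf U_I\,\psi'$.
- **(M2)** $\chi\wedge(\varphi\,\mathsf U_I\,\psi)\to\varphi\,\mathsf U_I\,(\psi\wedge\mathsf P_J\chi)$, where $I\subseteq J$.
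- **(M3)** $\varphi\,\mathsf U_I\,\psi\to(\varphi\,\mathsf U_J\,\psi)\vee(\varphi\,\mathsf U_K\,\psi)$, where $I\subseteq J\cup K$.
- **(M4)** $\mathsf F_I(\psi\wedge\neg\mathsf F\psi)\to\neg\mathsf F_J(\psi\wedge\neg\mathsf F\psi)$, where $I\cap J=\emptyset$.
- **(M5)** $\mathsf F_I\mathsf F_J\psi\to\mathsf F_{I+J}\psi$.
- **(D)** $\mathsf F_{[1,\infty)}\top$, for infinite words only.

We include the mirror images of (M1)–(M3). The rules are modus ponens and necessitation: from $\varphi$ infer $\mathsf G\varphi$ and $\mathsf H\varphi$. Soundness is immediate; for (M4), note that $\psi\wedge\neg\mathsf F\psi$ holds at most once.

Finitely many schemata can replace (L). Venema [19] gives them for $\mathbb N$ and for all well-orders. For finite words, add to the latter that there is a last position and that every position but the first has a predecessor.

A formula is *consistent* if its negation is not derivable. To prove completeness, we show that consistent formulae are satisfiable.

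**Retimings.** A *retiming* is an increasing bijection $h$ of $\mathbb R$ with $h(r+1)=h(r)+1$. It preserves comparisons of differences with integers, and hence the truth of formulae with integer endpoints.

Two real-valued maps $f,g$ on a finite set are *region equivalent*, written $f\approx g$, if $f(x)-f(y)$ and $g(x)-g(y)$ always compare in the same way with every integer. In that case $g=h\circ f$ for a retiming $h$: send $f(x)+k$ to $g(x)+k$ for $k\in\mathbb Z$, and interpolate linearly.

## 3 From consistent formulae to pseudo-words

This section applies to both languages, and to both finite and infinite words. We build models that have the right timing structure but may have the wrong order type.

**Definition 1.** A *pseudo-word* is a nonempty linear order of *points*, labelled by sets of propositions, with a non-decreasing map $t$ into an ordered field. Formulae are evaluated by the usual clauses, and a set of points is *definable* if it is the truth set of a formula of the language. We require that every singleton is definable and that all instances of (L) hold everywhere, as does (D) in the infinite case.

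A pseudo-word is of *finite type* or *infinite type* according to the version of the axioms. Every timed word is a pseudo-word. Interpreting fresh propositions by definable sets gives a pseudo-word again.

**Lemma 2.** In a pseudo-word the following hold.

1. A nonempty definable set has a first element. It has a last element if it is bounded above, in particular if its timestamps are at most $t(x)+c$ for some point $x$ and rational $c$.
2. For a point $x$ and an interval $I$ of the language, the later points at distance in $I$ from $x$ form a definable set. So do the earlier ones.
3. If a substitution instance of an untimed formula holds at some point, that untimed formula is satisfiable in an ordinary word of the corresponding kind.
4. Finitely many comparisons of time differences with rationals that hold for $t$ also hold for some real timestamps.

*Proof.* Let $n$ define $x$. Item 1 follows from instances of (L), using the formula that defines the bound. In the last case, a bound is supplied by (D) or by the last point. For item 2 use $\mathsf P_{\downarrow I}n\wedge\mathsf P_{\uparrow I}n$ and its mirror image. If item 3 failed, the negated instance would be an axiom (L). Item 4 holds because a finite rational system of linear inequalities that is solvable in an ordered field is solvable in $\mathbb Q$. ∎

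The next lemma supplies timestamps. Its intervals are those allowed on $\mathsf U$.

**Lemma 3.** For all $x<y$ in a linear order, let $D(x,y)$ be a set of intervals such that:

1. $[0,\infty)\in D(x,y)$, and if $I\in D(x,y)$ and $I\subseteq J\cup K$, then $J$ or $K$ is in $D(x,y)$;
2. any two members of $D(x,y)$ intersect;
3. $I\in D(x,y)$ and $J\in D(y,z)$ imply $I+J\in D(x,z)$.

Then there is a map $t$ into an ordered field such that $t(y)-t(x)\in I$ iff $I\in D(x,y)$.

*Proof.* By first-order compactness, it suffices to treat finitely many points and intervals over $\mathbb R$. Choose the time unit so that their finite endpoints are integers at most $M$. Call $\{0\},(0,1),\dots,\{M\},(M,\infty)$ the *classes*.

Cut $[0,\infty)$ between two consecutive classes. By conditions 1 and 2, exactly one side is in $D(x,y)$. Hence some class $\rho_{xy}$ has both ${\downarrow}\rho_{xy}$ and ${\uparrow}\rho_{xy}$ in $D(x,y)$. Let the interval $I$ be a union of classes. If $\rho_{xy}\not\subseteq I$, then $I\notin D(x,y)$ by condition 2. Otherwise condition 2 excludes $I^-$ and $I^+$, and condition 1 gives $I\in D(x,y)$. So we need only achieve $t(y)-t(x)\in\rho_{xy}$.

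Let $x<y<z$. By conditions 2 and 3, ${\downarrow}\rho_{xy}+{\downarrow}\rho_{yz}$ meets ${\uparrow}\rho_{xz}$, and symmetrically with the arrows reversed. Thus $\rho_{xz}$ lies neither wholly above nor wholly below $\rho_{xy}+\rho_{yz}$, and these two intervals meet. Equivalently, $\rho_{xy}$ meets $\rho_{xz}-\rho_{yz}$. The non-negative part of this last interval is a union of classes, so

$$\rho_{xy}\subseteq\rho_{xz}-\rho_{yz}.$$

Now assign timestamps from left to right. When we reach $z$, the inclusion shows that the intervals $t(x)+\rho_{xz}$, for $x<z$, intersect pairwise. They therefore have a common point, which we take as $t(z)$. ∎

**Theorem 4.** Every consistent formula holds at some point of a pseudo-word.

*Proof.* Let $T$ be a maximal consistent set containing the formula, and write $\mathsf E\psi=\mathsf P\psi\vee\psi\vee\mathsf F\psi$. A *name* is a formula $n$ such that $\mathsf En$ and $\neg\mathsf E(n\wedge\mathsf Fn)$ belong to $T$. Say that $n$ *forces* $\psi$, written $n\Vdash\psi$, if $\mathsf E(n\wedge\psi)\in T$.

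By (L), we may reason about finitely many formulae as about sets of positions in an untimed word. This gives the following facts.

- The relation $n\Vdash m$ is an equivalence on names, compatible with forcing. Its classes are our points.
- Putting $n<m$ when $n\Vdash\mathsf Fm$ defines a linear order.
- Forcing commutes with the Boolean connectives.
- If $\mathsf E\psi\in T$, then $\psi\wedge\neg\mathsf P\psi$ is a name that forces $\psi$.
- If $m\Vdash\psi$, every point forces $\mathsf G(m\to\psi)$ and $\mathsf H(m\to\psi)$.

By necessitation, every point also forces every derivable formula.

Untimed until has its usual meaning. If $n\Vdash\varphi\,\mathsf U\,\psi$, the first point of $\psi\wedge\mathsf Pn$ is a witness. Conversely, suppose that $n<m$ and $m\Vdash\psi$, but $n\not\Vdash\varphi\,\mathsf U\,\psi$. Then $\mathsf E(\neg\varphi\wedge\mathsf Pn\wedge\mathsf Fm)\in T$, which names a point between $n$ and $m$ forcing $\neg\varphi$. Untimed since is symmetric.

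For $n<m$, let $D(n,m)=\{I: n\Vdash\mathsf F_Im\}$. With the help of (M1), the three conditions of Lemma 3 follow from (M3), (M4) and (M5). Let $t$ be the resulting map. For non-punctual $J$, axioms (M2), (M3) and their mirror images give

$$m\Vdash\mathsf P_Jn\iff n\Vdash\mathsf F_Jm\iff t(m)-t(n)\in J.$$

Suppose that $n\Vdash\varphi\,\mathsf U_I\,\psi$. Two uses of (M2), followed by (M3), give

$$n\Vdash\varphi\,\mathsf U\,(\psi\wedge\mathsf P_{\downarrow I}n\wedge\mathsf P_{\uparrow I}n).$$

A witness of this untimed until is at distance in $I$ from $n$.

Conversely, let $m>n$ force $\psi$, with $t(m)-t(n)\in I$ and with $\varphi$ forced in between. Then $n\Vdash\varphi\,\mathsf U\,m$. By (M3), $n\Vdash\varphi\,\mathsf U_J\,m$ for some $J\in\{I^-,I,I^+\}$. By (M1), $J\in D(n,m)$, so $J=I$. A last use of (M1) gives $n\Vdash\varphi\,\mathsf U_I\,\psi$. The argument for $\mathsf S_I$ is symmetric.

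Label each point by the propositions that it forces. By induction on formulae, truth coincides with forcing. So the axioms hold everywhere, each name defines its point, and the given formula holds somewhere. ∎

Finally, we simplify the timed operators. Let $s=\mathsf F_{[0,0]}\top$, which says that the next event is simultaneous with the present one. A formula is in *normal form* if its only timed operators are $\mathsf F_I$ and $\mathsf P_I$ with $I$ bounded, and $[0,0]$ occurs only in $s$.

**Lemma 5.** Every formula is equivalent, in all pseudo-words, to a formula in normal form. Future formulae have future normal forms.

*Proof.* Apply in turn the following equivalences, and the mirror images of the first two:

$$\begin{aligned}
\alpha\,\mathsf U_I\,\beta&\equiv\mathsf F_I\beta\wedge(\alpha\,\mathsf U\,\beta)\wedge\mathsf G_{I^-}(\alpha\wedge(\alpha\,\mathsf U\,\beta)),\\
\mathsf F_I\beta&\equiv\mathsf F\beta\wedge\neg\mathsf F_{I^-}(\beta\wedge\neg\mathsf F\beta)\quad\text{for unbounded }I,\\
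\mathsf F_{[0,0]}\beta&\equiv s\wedge(s\,\mathsf U\,\beta),\qquad \mathsf P_{[0,0]}\beta\equiv s\,\mathsf S\,(s\wedge\beta).
\end{aligned}$$

The implications from left to right are clear. We check the converses at a point $x$ using Lemma 2.

For the first, let $y$ be the last later point at distance in $I^-$, or $x$ if there is none. The first $\beta$-point after $y$ is a witness. For the second, if all later $\beta$-points were at distance in $I^-$, there would be a last one. For the third, if time increases between two points, then $s$ fails just before the first increase. ∎

## 4 Completeness for MITL

Fix an MITL pseudo-word $\mathcal W$ of infinite type, and a formula $\varphi$ in normal form that holds somewhere in it. Let $M\ge1$ bound the finite endpoints of $\varphi$. In this section, $\beta$ ranges over the arguments of the timed operators of $\varphi$ other than $s$.

**Overview of the proof.** Lemma 2(3) produces an ordinary word, but it preserves only untimed properties. We therefore record in labels the distances among boundedly many relevant points around each position. These local timing descriptions survive the transfer, and can then be glued together.

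**Definable witnesses.** An *entry* of $\beta$ is a point satisfying $\beta\wedge\neg\mathsf P_{[0,1)}\beta$. An *exit* of $\beta$ is a point satisfying $\beta\wedge\neg\mathsf F_{[0,1)}\beta$. We call these points *anchors*, and the two formulae *anchor formulae*. Distinct points satisfying the same anchor formula are at least one unit apart.

The points that $\mathsf F_I$ or $\mathsf P_I$ inspects from a given point form its *window*. Every other point lies before or after the window, according to its side and distance. If $I$ has length at least one, a point before the window and a point after it are at least one unit apart.

**Lemma 6.** In any pseudo-word, a bounded window of length at least one contains a $\beta$-point iff it contains an anchor of $\beta$, or the last anchor of $\beta$ before it exists and is not an exit.

*Proof.* Assume that the window contains no anchor of $\beta$. If it contains a $\beta$-point, then the first $\beta$-point of the whole word is an entry before the window. So there is a last anchor $e$ before the window. If $e$ were an exit, the next $\beta$-point would be an entry before or in the window, which is impossible.

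Conversely, suppose that $e$ exists and is not an exit. Then the last $\beta$-point before the window is not an exit either. The next $\beta$-point comes less than one unit later, and so lies in the window. ∎

The *neighbourhood* $N(y)$ of a point $y$ consists of:

- $y$ itself;
- all anchors at distance at most $M$ from $y$;
- for each $\beta$, the first $\beta$-point after $y$, if it is at distance at most $M$.

Let $\Lambda$ consist of $s$, the subformulae of $\varphi$, the anchor formulae, and all MITL formulae $\mathsf F_J\gamma$ and $\mathsf P_J\gamma$ where $J\subseteq[0,2M]$ and $\gamma$ is some $\beta$ or an anchor formula. The *label* of a point is the set of formulae of $\Lambda$ true there.

**Lemma 7.**

1. For each anchor formula $A$, the label of $y$ determines how many $A$-points on each side of $y$ lie in $N(y)$. There are at most $M+1$. The label also determines whether the next $\beta$-point lies in $N(y)$.
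2. The labelled linear order $N(y)$, with $y$ distinguished, determines how each distance within $N(y)$ compares with each integer.

*Proof.* Seen from a point $u$, each of the windows $[0,0]$, $[k,k+1)$ and $(k,k+1]$ contains at most one $A$-point. So, for integers $c\le2M$, the label of $u$ gives the number of later $A$-points at distance $<c$ or $\le c$, and likewise for earlier ones. Together with the label $\mathsf F_{[0,M]}\beta$, this proves item 1.

Let $u<v$ in $N(y)$. Their distance is at most $2M$. If $v$ satisfies $A$, all $A$-points between $u$ and $v$ belong to $N(y)$. We thus know the rank of $v$ among the $A$-points after $u$, and the counts at $u$ give the comparisons. The case where $u$ is an anchor is symmetric.

Otherwise $y\le u<v$, and $v$ is the first $\beta$-point after $y$ for some $\beta$. It is then also the first after $u$, and the labels $\mathsf F_J\beta$ at $u$ give the comparisons. ∎

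**Gluing local timestamps.** The second half of the next proof adapts the progress argument of Alur and Dill [2].

**Lemma 8.** For $y\in\mathbb N$, let $N(y)\subseteq\mathbb N$ be a finite set containing $y$. Let $\tau_y$ be a non-decreasing real-valued map on $B_y=N(y)\cup N(y+1)$. Assume that:

1. for each $v$, the set $\{y: v\in N(y)\}$ is a finite interval;
2. $\tau_y\approx\tau_{y+1}$ on $N(y+1)$;
3. $\tau_y(y)<\tau_y(y+1)$ for infinitely many $y$.

Then some non-decreasing unbounded $\tau:\mathbb N\to\mathbb R$ satisfies $\tau\approx\tau_y$ on every $B_y$.

*Proof.* Start with $\tau=\tau_0$ on $B_0$. At stage $y\ge1$, by condition 1, the part of $B_y$ on which $\tau$ is already defined is $N(y)$. By condition 2, $\tau=h\circ\tau_y$ there for a retiming $h$. Extend $\tau$ to $B_y$ by this equation. The resulting map has all the required properties, except that it may be bounded.

If it is bounded, all but finitely many $B_y$ have time diameter below $1/2$. Choose $y_1<y_2<\cdots$ such that:

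- the exceptional sets $B_y$ lie within $[0,y_1]$;
- $\tau(y_k)<\tau(y_k+1)$ for all $k$;
- no $B_y$ contains both a position $\le y_k$ and a position $>y_{k+1}$.

Conditions 1 and 3 allow this choice. Add $1/2$ to the delay after each $y_k$. Within any $B_y$, a difference that changes was in $(0,1/2)$ and increases by $1/2$, so it remains in $(0,1)$. Time now diverges. ∎

**Theorem 9.** An MITL formula, with past operators allowed and with integer endpoints, is valid over infinite non-Zeno timed words iff it is derivable in the MITL system.

*Proof.* By soundness, Theorem 4 and Lemma 5, it remains to satisfy $\varphi$ in a timed word.

**Passing to an ordinary word.** Let $\gamma$ range over $\top$, the formulae $\beta$ and the anchor formulae. The *picture* of $y$ consists of $y$ and, for each $\gamma$, the $M+2$ nearest $\gamma$-points on each side, or all of them if there are fewer. We view it as a labelled linear order with $y$ distinguished.

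There are finitely many pictures, and each is described by an untimed formula over $\Lambda$. Indeed, moving outwards from $y$, the next point of the picture is the next point satisfying some $\gamma$ whose quota is not yet filled. By Lemma 7(1), the picture contains and determines $N(y)$ and $N(y+1)$, where $y+1$ is the successor of $y$.

By Lemma 2(3), there is an ordinary infinite word $w$ over $2^\Lambda$ with the following properties, all of which hold in $\mathcal W$.

- Some position is labelled $\varphi$.
- The labels of Boolean and untimed subformulae of $\varphi$ are those prescribed by the labels of their arguments.
- Every position $y$ has the same picture as some point of $\mathcal W$. We fix one and call it the *twin* of $y$.
- The formulae $\mathsf{GF}\neg s$ and $\mathsf{GF}(A\vee\neg\mathsf P_{[0,M]}A)$ hold on the labels, for each anchor formula $A$.

**Assigning timestamps.** Define $N(y)$ in $w$ by the rule of Lemma 7(1). Comparing with the twin of $y$ shows that $v\in N(y)$ implies $v\in N(y+1)$ when $y<v$, and that the converse holds when $v\le y$. So $\{y:v\in N(y)\}$ is an interval.

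This interval is finite. For $y>v$, membership requires that, for some $A$, position $v$ is among the last $M+1$ positions labelled $A$ before $y$, and that $y$ is labelled $\mathsf P_{[0,M]}A$. If $A$ occurs infinitely often, the first requirement eventually fails. Otherwise the second fails at some position after the last $A$. It then fails from there on, as twins show.

Let $\tau_y$ be real timestamps on $B_y$ whose differences compare with the integers up to $2M$ as they do at the twin of $y$. By Lemma 7(2), $\tau_y\approx\tau_{y+1}$ on $N(y+1)$. The label $s$ is absent infinitely often, so Lemma 8 applies. It gives timestamps $\tau$ for $w$.

**The labels are true.** Let $v$ be labelled as an anchor, or be the first position after $y$ labelled $\beta$. If $v\in N(y)$, its distance from $y$ compares with the integers as at the twin. If $v\notin N(y)$, this distance exceeds $M$. Indeed, between $y$ and $v$ there are adjacent positions $z,z'$ with $v\notin N(z)$ and $v\in N(z')$. Then $v$ and $z$ both lie in $B_{\min(z,z')}$, and at the corresponding twin their distance exceeds $M$.

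We now show by induction that the label of each subformula of $\varphi$ is its truth value in $(w,\tau)$. The cases of propositions, $s$, Boolean connectives and untimed operators are immediate.

Consider $\mathsf F_I\beta$ or $\mathsf P_I\beta$. By the distance facts just proved, the exit labels of $\beta$ are correct. So are the entry labels, because a $\beta$-point is an entry iff the previous $\beta$-point is absent or is an exit, and this is visible in pictures.

The same distance facts show that the anchors in the picture of $y$ lie before, in or after the window exactly as at the twin. The picture contains all anchors in the window, and the last anchor of $\beta$ before it. Lemma 6 therefore gives the same truth value at $y$ and at its twin. Hence $\varphi$ is satisfiable. ∎

## 5 Completeness with punctual future intervals

We now work in PMTL, where no bounded set of witnesses suffices.

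**Overview of the proof.** We first remove the past operators. We then consider finite sets of pending requirements. By Higman's lemma, those that no finite word can meet are characterized by finitely many forbidden patterns. The central step is to show that a forbidden pattern occurring in a pseudo-word of finite type has a *last* occurrence, which leads to a contradiction. A second use of Higman's lemma takes us from finite words to infinite ones.

### 5.1 Removing the past

**Lemma 10.** Let $\varphi$ hold at some point of a PMTL pseudo-word $\mathcal W$. There is a future formula $\Psi$ such that:

1. $\Psi$ holds at the first point of $\mathcal W$, once its fresh propositions are interpreted by suitable definable sets;
2. every timed word satisfying $\Psi$ initially satisfies $\varphi$ somewhere.

*Proof.* Put $\varphi\vee\mathsf F\varphi$ in normal form. We repeatedly replace an innermost past subformula by a fresh proposition $q$, and add future constraints that force the correct value of $q$. In $\mathcal W$, every fresh proposition is interpreted by the formula that it replaces.

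For $\alpha\,\mathsf S\,\beta$, the constraint is

$$\neg q\wedge\Box\bigl(\mathsf X\top\to(\mathsf Xq\leftrightarrow\beta\vee(\alpha\wedge q))\bigr).$$

For $\mathsf P_I\beta$, the constraint $\Box(\beta\to\mathsf G_Iq)$ forces $q$ wherever $\mathsf P_I\beta$ holds. For the other direction we express $\neg\mathsf P_I\beta$ positively. Let $b<c$ be the endpoints of $I$, let $\delta=c-b$, and put

$$e=\beta\wedge\neg\mathsf F_{[0,\delta)}\beta,\qquad g_L=(\neg\beta)\,\mathsf S\,\bigl(\beta\wedge((\neg\beta)\,\mathsf U_L\,\beta)\bigr).$$

Distinct $e$-points are at least $\delta$ apart. At a $\beta$-point, $g_L$ says that the previous $\beta$-point is at distance in $L$.

Partition $I^-$, $[\delta,c]$ and $I^+\cap[0,2c]$ into finitely many intervals $J$, $L$ and $K$ respectively. Choose them of length below $\delta/3$, with the $J$ and $K$ non-punctual. We claim that $\neg\mathsf P_I\beta$ is equivalent to

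$$\begin{aligned}\Phi={}&\neg\mathsf P\beta\ \vee\ ((\neg\beta)\,\mathsf S_{I^+}\beta)\ \vee\ \mathsf P_{I^-}\bigl(\beta\wedge(\neg\mathsf P\beta\vee g_{(c,\infty)})\bigr)\\&\vee\bigvee_{K\cap(J+L)\ne\emptyset}\bigl(\mathsf P_J(\beta\wedge g_L)\wedge\mathsf P_Ke\bigr).\end{aligned}$$

Suppose that the window has no $\beta$-point. If no earlier $\beta$-point is at distance in $I^-$, one of the first two disjuncts holds. Otherwise let $v$ be the first such point, and $u$ the $\beta$-point preceding it. If $u$ is absent or $t(v)-t(u)>c$, the third disjunct holds. If not, then $t(v)-t(u)\in[\delta,c]$, and $u,v$ witness one of the remaining disjuncts.

Conversely, each of the first three disjuncts leaves the window without a $\beta$-point. In a remaining disjunct, let $v$ witness the first conjunct, and let $u$ be the preceding $\beta$-point. Then $u$ is an $e$-point at distance in $J+L$. It is less than $\delta$ away from the witness of $\mathsf P_Ke$, so it is that witness. Thus the consecutive $\beta$-points $u,v$ lie on opposite sides of the window. This proves the claim.

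Replace the untimed past subformulae of $\Phi$ as above. Each remaining past subformula $\alpha\,\mathsf S_J\,\gamma$ occurs positively and outside all temporal operators. Replace it by a fresh $r$, with the constraint $\Box(\gamma\to\neg(\alpha\,\mathsf U_J\,\neg r))$. This forces $r$ wherever the subformula holds. If $\Phi'$ is the result, the constraint $\Box(\Phi'\to\neg q)$ forces $\neg q$ wherever $\mathsf P_I\beta$ fails. All the constraints hold in $\mathcal W$. ∎

From now on $\Psi$ is a future formula in normal form. After scaling time, its finite endpoints are integers at most $M$, with $M\ge1$.

### 5.2 Finite words

**Configurations and patterns.** Given a finite set of tags, a *configuration* is a finite set of pairs consisting of a tag and an *offset* in $[-M,M]$. Its *pattern* consists of:

- its pairs with integer offsets;
- a word with one letter for each nonzero fractional part that occurs, in increasing order. The letter is the set of pairs (tag, integer part) having that fractional part.

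Two configurations have the same pattern iff a retiming fixing $0$ maps one to the other. A family of configurations is *closed* if it is preserved by such retimings and by taking subsets.

Higman's lemma [10] says that a set of words over a finite alphabet has finitely many minimal elements for the subword order. Hence a closed family has a finite set of *forbidden patterns*: a configuration is outside the family iff one of its subsets has a forbidden pattern. Applying this to the intersection shows that every decreasing sequence of closed families is eventually constant.

The *type* of a point is the set of subformulae of $\Psi$ true there. We identify a type with the formula that describes it. In this subsection, a tag is a type marked *past* or *future*. Past pairs have offsets $\le0$, and future pairs have offsets $\ge0$. A future pair predicts an event, much as a future clock does in [1].

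A configuration is *realizable from a type $\theta$* if some finite timed word, with $\tau_0=0$ and position $0$ of type $\theta$, satisfies the following.

- **(R1)** For each future pair $(\sigma,a)$, some position $j>0$ has type $\sigma$ and $\tau_j=a$.
- **(R2)** For each past pair $(\sigma,a)$ and each subformula $\mathsf F_I\beta\notin\sigma$ with $I$ bounded, no position $j>0$ with $\tau_j-a\in I$ satisfies $\beta$.

For each $\theta$, these configurations form a closed family.

Now fix a pseudo-word $\mathcal W$ of finite type. A finite set $Y$ of points within distance $M$ of $x$ determines a pattern. Each $y\in Y$ contributes its type and the offset $t(y)-t(x)$, and is marked past if $y\le x$ and future otherwise. The offsets are bounded, so their integer and fractional parts exist in the ordered field. We say that this pattern *occurs at $x$*.

**Lemma 11.** If a pattern occurs at some point of type $\theta$, there is a last such point.

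*Proof.* For an interval $J\subseteq\mathbb R$, let $\Diamond_J\gamma$ say that some point at signed distance in $J$ satisfies $\gamma$. It is the disjunction of $\mathsf F_{J\cap[0,\infty)}\gamma$, of $\mathsf P_{(-J)\cap[0,\infty)}\gamma$ and, if $0\in J$, of $\gamma$. It belongs to PMTL unless $J$ is a negative singleton.

*Non-integer offsets.* Let $A_1\cdots A_k$ be the word of the pattern, and $m_i$ the least integer part in $A_i$. Put

$$\alpha_i=\bigwedge_{(\sigma,m)\in A_i}\Diamond_{\{m-m_i\}}\sigma.$$

The marks can be ignored here, as they follow from the signs of the offsets. This part of the pattern occurs at $x$ iff there are points $y_i\models\alpha_i$ such that the numbers $f_i=t(y_i)-t(x)-m_i$ satisfy $0<f_1<\dots<f_k<1$.

Set $y_0=y_{k+1}=x$, $m_0=0$ and $m_{k+1}=-1$. The condition says that the $k+1$ increments

$$d_i=t(y_{i+1})-t(y_i)-(m_{i+1}-m_i)\qquad(0\le i\le k)$$

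are positive. Their sum is always $1$. These constraints form a cycle through $x$, which we break at a large increment.

Let $\eta=1/(k+1)^2$. We claim that all increments are positive iff there are an index $\ell$ and intervals $J_i=(n_i\eta,(n_i+1)\eta]$ with $n_i\in\mathbb N$, for $i\ne\ell$, such that

$$d_i\in J_i\ \text{ for all }i\ne\ell,\qquad\sum_{i\ne\ell}\sup J_i<1.$$

These conditions clearly force $d_\ell>0$. Conversely, choose $\ell$ with $d_\ell\ge1/(k+1)$. The sum is then at most $1-1/(k+1)+k\eta<1$.

There are finitely many choices of $\ell$ and the $J_i$. For each choice, the constraints form two paths, $x,y_1,\dots,y_\ell$ and $x,y_k,\dots,y_{\ell+1}$. Each path is expressed by nested operators $\Diamond_J$ with $J$ of length $\eta$. So this part of the pattern is definable.

*Integer offsets.* A future pair $(\sigma,c)$ is expressed by $\mathsf F_{[c,c]}\sigma$, and a past pair $(\sigma,0)$ by $\sigma\vee\mathsf P_{[0,0]}\sigma$. Let $\xi$ be the conjunction of $\theta$ and all the conditions so far. If no pairs remain, Lemma 2(1) finishes the proof.

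Otherwise the remaining pairs are past pairs $(\sigma_j,-c_j)$ with $c_j\ge1$. Let $c=\max_jc_j$ and

$$\zeta=\mathsf F_{[c,c]}\xi\wedge\bigwedge_j\Diamond_{\{c-c_j\}}\sigma_j.$$

The points we seek are the $\xi$-points lying exactly $c$ after a $\zeta$-point. Let $y^*$ be the last $\zeta$-point, and $x^*$ the last $\xi$-point with $t(x^*)\le t(y^*)+c$. Both exist by Lemma 2. Since $y^*\models\mathsf F_{[c,c]}\xi$, we have $t(x^*)=t(y^*)+c$. So $x^*$ is an occurrence, and there is no later one. ∎

**Lemma 12.** A future formula that holds at the first point of a PMTL pseudo-word of finite type holds initially in some finite timed word.

*Proof.* We may take the formula to be $\Psi$ as above. Call a point *bad* if some pattern occurring there is not realizable from its type. Equivalently, one of the finitely many forbidden patterns for its type occurs there.

Suppose that there is a bad point. By Lemma 11 there is a last one, $x$. Let $Y$ determine an unrealizable pattern at $x$. If $x$ is the last point of $\mathcal W$, there are no future pairs, and a one-letter word realizes the pattern. So $x$ has a successor $x'$, which is not bad.

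Let $Y'$ consist of $Y$, of $x$, and of one witness for each timed subformula $\mathsf F_I\beta$ true at $x$. Choose real timestamps $\tau$ on $Y'\cup\{x'\}$, with $\tau(x)=0$, whose differences compare with the integers up to $2M$ as those of $t$ do.

The points of $Y'$ within distance $M$ of $x'$ give a configuration at $x'$ under $\tau$, and it is realizable. Take a realizing word, shift it to start at $\tau(x')$, and prepend the letter of $x$ at time $0$. Call the result $w$. It has two properties.

- Every point of $Y'$ after $x$ is matched, in type and timestamp, by a position $j>0$ of $w$. For $x'$ this is position $1$. The later points are within distance $M$ of $x'$, and (R1) applies.
- If $y\in Y'$ and $y\le x$, and a timed subformula $\mathsf F_I\beta$ fails at $y$, then no position $j>0$ with $\tau_j-\tau(y)\in I$ satisfies $\beta$. For $j=1$ this holds because $x'$ is not a witness in $\mathcal W$. For $j>1$, either (R2) applies or $y$ is more than $M$ before $x'$.

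It follows that position $0$ has the type of $x$. The two properties handle the timed subformulae. An untimed $\alpha\,\mathsf U\,\beta$ holds iff $\beta\vee(\alpha\wedge(\alpha\,\mathsf U\,\beta))$ holds at the successor, and position $1$ has the type of $x'$.

The two properties also give (R1) and (R2) for $Y$. So $w$ realizes the pattern, a contradiction. No point is bad, and in particular the empty configuration is realizable from the type of the first point. ∎

### 5.3 Infinite words

Take a proposition $q_\psi$ for each subformula $\psi$ of $\Psi$. A *draft* is a finite timed word over these propositions that respects the Boolean connectives and satisfies everywhere

$$\begin{gathered}
\mathsf X\top\to\bigl(q_{\alpha\mathsf U\beta}\leftrightarrow\mathsf X(q_\beta\vee(q_\alpha\wedge q_{\alpha\mathsf U\beta}))\bigr),\\
\mathsf F_Iq_\beta\to q_{\mathsf F_I\beta},\qquad q_{\mathsf F_I\beta}\to\mathsf F_Iq_\beta\vee\neg\mathsf F_{(M,\infty)}\top,
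\end{gathered}$$

for all untimed subformulae $\alpha\,\mathsf U\,\beta$ and all timed subformulae $\mathsf F_I\beta$. Nonempty prefixes of drafts are drafts.

Let $C_1,\dots,C_r$ list the formulae $q_\beta\vee\neg q_{\alpha\mathsf U\beta}$. A *round* is a block of consecutive positions in which each $C_i$ holds somewhere, and which ends at least one unit after the position preceding it. Put

$$\rho_0=\top,\qquad\rho_{n+1}=\mathsf F\bigl(C_1\wedge\cdots\wedge\mathsf F(C_r\wedge\mathsf F_{[1,\infty)}\rho_n)\cdots\bigr).$$

Let $\Psi_n$ be the future formula saying that the word is a draft and satisfies $q_\Psi\wedge\rho_n$ initially.

**Lemma 13.** If every $\Psi_n$ holds initially in some finite timed word, then $\Psi$ holds initially in some infinite non-Zeno timed word.

*Proof.* Shift a draft $u$ so that it ends at time $0$. Its *summary* consists of its last letter and a configuration. For each position with timestamp $a\ge-M$, and each timed subformula $\mathsf F_I\beta$, the configuration contains:

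- $(\neg\mathsf F_I\beta,a)$, if $q_{\mathsf F_I\beta}$ is false there;
- $(\mathsf F_I\beta,a)$, if $q_{\mathsf F_I\beta}$ is true there and has no witness in $u$.

Say that a draft $v$ with non-negative timestamps *continues* a letter and a configuration if:

- the letter and the first letter of $v$ satisfy the condition on untimed untils;
- for each pair $(\neg\mathsf F_I\beta,a)$, no $q_\beta$-position of $v$ has its timestamp in $a+I$;
- for each pair $(\mathsf F_I\beta,a)$, there is such a position, or $v$ ends by time $a+M$.

Then $uv$ is a draft iff $v$ continues the summary of $u$.

For $n\ge1$, let $R_n$ be the set of pairs of a letter and a configuration that have a continuation consisting of $n$ rounds, the first measured from time $0$. For each letter, these sets form a decreasing sequence of closed families. So $R_n=R_{n+1}$ for some $n$.

Let $u$ be a draft whose summary is in $R_n$. It has a continuation by $n+1$ rounds. Appending only the first of them gives a draft whose summary is again in $R_n$. A model of $\Psi_n$ provides a one-letter draft that carries $q_\Psi$ and has its summary in $R_n$. Starting from it, we append rounds forever.

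The resulting word is non-Zeno. By induction on $\psi$, the proposition $q_\psi$ gives the truth value of $\psi$, where each proposition $p$ is read as $q_p$. For $\mathsf F_I\beta$, the conditions on drafts suffice because time diverges. For untimed until, the corresponding $C_i$ recurs, so a witness cannot be postponed forever. ∎

We can now prove the main result.

**Theorem 14.** Let $\varphi$ be a PMTL formula: its endpoints are rational, its future intervals are arbitrary, and its past intervals are non-punctual. Then $\varphi$ is valid over infinite non-Zeno timed words iff it is derivable in the PMTL system for infinite words. It is valid over finite timed words iff it is derivable in the PMTL system for finite words.

*Proof.* By Theorem 4 and Lemma 10, it suffices to satisfy a future formula $\Psi$ that holds at the first point of a pseudo-word $\mathcal W$. For finite words this is Lemma 12.

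For infinite words, interpret $q_\psi$ by the truth set of $\psi$ in $\mathcal W$, and fix $n$. Each $\mathsf FC_i$ holds everywhere by (L), and (D) supplies the delays. So $\rho_n$ holds at the first point, with finitely many witnesses. Let $z$ be the last of them. The initial segment ending at $z$ satisfies $\Psi_n$.

Give this segment a proposition for each definable set of $\mathcal W$. It is then a pseudo-word of finite type. Indeed, its formulae translate to formulae of $\mathcal W$ by requiring witnesses to be at most $z$, which is a definable condition. An axiom (L) for finite words becomes a consequence of (L) for infinite words, because the positions up to a given one form a finite word.

By Lemma 12, $\Psi_n$ has a finite model. As $n$ was arbitrary, Lemma 13 gives an infinite model of $\Psi$. ∎

**Consequences for model checking.** Let $\mathcal A$ be a diagonal-free Büchi timed automaton. Its accepting runs are described by an MITL formula $\mathit{run}_{\mathcal A}$, with one proposition per transition and an extra first position at which all clocks are reset. For example, the guard $x\le c$ becomes $\mathsf P_{[0,c]}r_x$, where $r_x$ marks the resets of $x$.

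For a future MTL formula $\varphi$, all non-Zeno words accepted by $\mathcal A$ therefore satisfy $\varphi$ iff $\mathit{run}_{\mathcal A}\to\mathsf X\varphi$ is derivable in the PMTL system. If $\varphi$ is in MITL, the MITL system suffices. Since future MTL is undecidable over infinite words [16], there is no computable bound on the length of its shortest derivations.

## 6 Future operators with integer endpoints do not suffice

In this section all formulae are future formulae with integer endpoints, and punctual intervals are allowed. Fix infinite or finite words.

Let $\mathcal H_k$ be the system whose axioms are all substitution instances of all valid formulae containing at most $k$ distinct intervals. Its rules are modus ponens and $\mathsf G$-necessitation. Every finite list of sound schemata is contained in some $\mathcal H_k$, whatever its side conditions on the intervals. The same goes for finitely many schematic rules that preserve truth at all positions of each single word. Such a rule, from $\varphi_1,\dots,\varphi_m$ to $\psi$, is simulated by the valid schema $\bigwedge_i\Box\varphi_i\to\psi$.

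**Theorem 15.** For every $k\ge1$, the valid future MITL formula $\pi_{k+1}$ is not derivable in $\mathcal H_k$. This holds over infinite non-Zeno words and over finite words.

*Proof.* Let $N=k+1$, and suppose that $\pi_N$ has a derivation. Let $M$ bound its finite endpoints. We consider only subformulae of formulae in this derivation.

For $0\le i<N$, let $w_i$ be the word with empty letters that has a first position at time $0$, followed by a *tail* at times

$$\frac{i+1/2}{N}+j\Bigl(1+\frac1N\Bigr),\qquad j=0,1,2,\dots$$

The tails are translates of each other, so truth in the tail does not depend on $i$.

Over infinite words, each formula is constant on the tail. Over finite words, truth at a tail position depends only on the number of later positions. By induction on the formula, it is eventually constant in that number. We take a common tail length so large that each subformula is constant on the first $M+2$ tail positions. In both cases, call these positions the *stretch*.

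No tail timestamp is an integer, and the first lies in $(0,1)$. The infinite progression misses $(m,m+1)$ exactly when $m\equiv N-i\pmod{N+1}$. Call $i$ *exceptional for $I$* if this happens for $m=\inf I$. Each interval has at most one exceptional index.

The truth value of $\alpha\,\mathsf U_I\,\beta$ at position $0$ of $w_i$ is the same for all non-exceptional $i$. If $I$ is a singleton, it is false. Otherwise there are three cases.

- If $\alpha$ is false on the stretch, it holds iff $\beta$ is true there and $\inf I=0$.
- If $\alpha$ and $\beta$ are true on the stretch, it holds.
- If $\alpha$ is true and $\beta$ is false on the stretch, it is false for bounded $I$, and agrees with $\alpha\,\mathsf U\,\beta$ for unbounded $I$.

Let $V(\alpha\,\mathsf U_I\,\beta)$ be this common value. Let $V$ be false on propositions, and extend it through the Boolean connectives. Call a formula *good* if $V$ makes it true and it holds throughout the tail. Both rules preserve goodness.

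Consider an axiom $\chi\sigma$, where $\sigma$ is a substitution and $\chi$ is valid with at most $k$ intervals. It holds throughout the tail. Since $k<N$, some $i$ is non-exceptional for every interval of $\chi$. Relabel $w_i$ so that each proposition $p$ of $\chi$ has the value $V(p\sigma)$ at position $0$, and the truth value of $p\sigma$ on the tail. A strict until at position $0$ inspects only the tail. So the truth value of $\chi$ at position $0$ of the relabelled word is $V(\chi\sigma)$. As $\chi$ is valid, the axiom is good.

Hence $\pi_N$ is good. But $V$ makes $\mathsf G\neg\mathsf X_{[0,1]}\top$ true, and likewise each $\mathsf F_{(m,m+1)}\top$. It makes $\mathsf X\mathsf F_{(N,N+1)}\top$ false, because no multiple of $1+1/N$ lies in $(N,N+1)$. This is a contradiction. ∎

## 7 Conclusion

The same five metric schemata axiomatize pointwise MITL with past over infinite words and, with rational endpoints, MTL with non-punctual past over finite or infinite words. They express only elementary facts about distances. All the induction that is needed comes from LTL, once the relevant witnesses and patterns are expressed in the logic. For the future logic with integer endpoints studied in [1], no finite list of schemata, with modus ponens and necessitation, can replace the rewriting laws of the continuous semantics.

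Two cases remain open. We do not know whether rational endpoints alone, without past operators, allow a finite axiomatization. Nor do we know whether Theorem 14 holds when derivations are restricted to integer endpoints. It would also be useful to extract MITL derivations from the zone graphs of [1], so that a model checker could return a proof along with its verdict.
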